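# Self-Correction Can Require Deliberate Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hallucinated DAgger-MC (Talvitie 2017) learns a separate model for each step of a rollout and trains each one to be as accurate as possible on the samples of its predecessors. This paper asks whether that greed can prevent self-correction. It answers the question for linear convolutional models that sample every pixel with a fixed noise level $\sigma$. On a two-dimensional screen, every single shared model, and every unrolled model with bounded average regret, gets almost all pixels wrong in the long run. Yet an unrolled model that occasionally makes very large errors on purpose gets only a fraction $\exp(-\Theta(\sigma^{-10/9}))$ wrong, and this is optimal. We also determine the best growth rate of mean squared hallucinated error over $T$ steps. It is $T^{3/7}$ in one dimension and $(\log T)^{3/4}$ in two, against $T^{1/2}$ and $\log T$ for a single model. Greedy training fails even when the learner may use arbitrary nonlinear local predictors.

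## 1 Introduction

A model used for planning must take its own flawed samples as input. Hallucinated training prepares it for this by running it alongside the environment and teaching it to predict the true next state from its sampled one (Talvitie 2014; Venkatraman, Hebert, and Bagnell 2015). Talvitie (2017) bounded value error by this *hallucinated error*, for deterministic environments and blind rollout policies, and derived the H-DAgger-MC algorithm from the bound. The algorithm *unrolls* the model into one sub-model per rollout depth and drives the regret of each sub-model to zero.

Unrolling appears there as the price of stable training, and the experiments of Talvitie (2018) do without it. Talvitie (2017) also remarks that accepting extra error at one depth might help at later ones. One can contrive a model class in which this happens. This paper asks whether it happens for the architecture of those experiments, where one local rule, shared across positions, samples each pixel independently. Can such a model correct itself *only* by sometimes making its errors worse on purpose?

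For a fixed averaging rule, the accumulation of noise on a lattice is well understood. The variance diverges in one and two dimensions and is bounded in three or more (Hammersley 1967). Bamieh et al. (2012) proved corresponding limits for time-invariant local feedback with bounded control effort. Jiradilok and Mossel (2024) found the same threshold for Gaussian broadcasting by averaging. These results do not cover rules that change freely with time.

Time-varying Chebyshev step sizes are a classical way to accelerate iterations, and Lebedev and Finogenov (1971) found a numerically stable order for them. The closest work to ours is that of Agarwal, Goel, and Zhang (2021). They showed that this order amplifies perturbations by $o(\kappa^{1.73})$ at condition number $\kappa$, and noted that it converges faster than greedy line search. Their bound limits the harm that long steps do under noise, and it becomes vacuous as the screen grows. Berthier, Bach, and Gaillard (2020) accelerated averaging without a spectral gap, but with noiseless updates.

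This paper shows that long steps can *reduce* accumulated noise, and determines by how much. It first proves lower bounds for single, greedy, and arbitrary unrolled models (Section 2). It then matches the last of these with schedules built from the Lebedev–Finogenov order (Section 3). In two dimensions the conclusion is that lasting self-correction is possible, but only with unbounded regret. Finally, it shows that a more expressive learner does not rescue greedy training (Section 4).

### 1.1 Notation and background

A *screen* is a function $\mathbb Z^d\to\mathbb R$. A *filter* of radius $r$ is a real function supported on $\{-r,\dots,r\}^d$. We write $*$ for convolution, $\delta$ for the identity filter, and $\|k\|$ for the $\ell^2$ norm.

The environment's states are the screens with period $m$ in each coordinate. There are finitely many actions, and the dynamics are deterministic:
$$s_{t+1}=g^{a_t}*s_t+o^{a_t}.$$
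Here $g^a$ is a nonnegative filter of radius $r_0$ with sum one, and $o^a$ has period $m$. Thus an action may scroll, blur, or paint a tiled image. The rollout policy chooses actions independently and uniformly, so it is blind.

An *unrolled model* starts from $z_1=s_1$ and samples
$$z_{t+1}=k_t^{a_t}*z_t+o^{a_t}+\sigma\xi_t ,$$
where the $\xi_t(y)$ are independent standard Gaussians. The filters have a fixed radius $r\ge r_0+2m$. They must be *admissible*, meaning that $k_t^a*s=g^a*s$ for every environment state $s$. In particular each has sum one. In a *single model* the filters do not depend on $t$.

The noise level $\sigma>0$ cannot be reduced, so the class contains no perfect model. All of its members have the same one-step error on environment states. They differ only in how they treat their own hallucinations.

Write $k_t=k_t^{a_t}$. Given the actions, each pixel of $z_{t+1}-s_{t+1}$ is a centered Gaussian with variance $\sigma^2v_t$, where
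$$v_t=\sum_{u=1}^t\|k_{u+1}*\cdots*k_t\|^2 \tag{1}$$
and the empty convolution is $\delta$. This does not depend on the initial state. We use two per-pixel versions of hallucinated error: the squared error $\sigma^2\mathbf E v_t$, and the probability of a *miss*,
$$\mathrm{miss}_t=\Pr\big(|z_{t+1}(0)-s_{t+1}(0)|\ge\tfrac12\big),\qquad \mathrm{Miss}_T=\frac1T\sum_{t=1}^T\mathrm{miss}_t .$$

Let $\epsilon_{val}$ be the absolute error in the $T$-step, $\gamma$-discounted state-action value that the model assigns to the rollout policy. Misses control it just as hallucinated error does in Talvitie (2017).

**Proposition 1.** *If the real screens stay integer-valued, and the reward lies in $[0,M]$ and depends on $q$ rounded pixels, then*
$$\epsilon_{val}\le qM\sum_{t=1}^{T-1}\gamma^t\,\mathrm{miss}_t .$$
*Equality holds when the real screen stays zero and the reward is $M$ times the indicator that pixel $0$ rounds to zero.*

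*Proof.* Run the same actions in the model and the environment. The rewards at step $t+1$ agree unless one of the $q$ pixels is missed. In the special case, each miss lowers the model's reward by exactly $M$, almost surely. ∎

Throughout, $c$ and $C$ are positive constants that may change between occurrences. Unless stated otherwise they depend only on $d$, $r$, and $m$, as do the constants in asymptotic notation. For $T\ge2$ let
$$G(T)=\sqrt T\quad(d=1),\qquad G(T)=\log T\quad(d=2).$$

## 2 Bounding hallucinated error from below

By (1), a model corrects itself by spreading each old error over many pixels. Ordinary averaging spreads an error over distance $\sqrt n$ in $n$ steps, although locality would permit distance of order $n$. The following lemma says that any speedup must be paid for with large filters. All remaining proofs are in the appendix.

**Lemma 2.** *Let $k_1,\dots,k_n$ be filters of radius $r$ with sum one, and let $h_i=\|k_i\|$. For every $H\ge1$,*
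$$\|k_1*\cdots*k_n\|^2\ge c\,\Lambda^{-d/2},\qquad \Lambda=n\sqrt H+H\log(2n)+\sum_{i:\,h_i>H}h_i .$$

The square root is the important feature. One filter of norm $H$ can smooth long waves as much as $H$ ordinary steps do. But it also amplifies short waves, and keeping those under control limits the average speedup to $\sqrt H$. The lemma is a relative of the Markov-type inequalities for polynomials with restricted zeros (Borwein and Erdélyi 1995).

A first consequence is that filters of bounded average size cannot self-correct in low dimension.

**Lemma 3.** *Let $d\le2$, and suppose that $\sum_{t=2}^T\mathbf E\|k_t\|\le KT$ for all $T$. Then $\frac1T\sum_{t\le T}\mathbf Ev_t\ge c_KG(T)$ for some $c_K>0$, and $\mathrm{Miss}_T\to1$ for every $\sigma>0$.*

### 2.1 Single models

For single models we recover the classical rates, with constants that are uniform over the class.

**Proposition 4.** *Let $d\le2$. Every single model has $\mathbf Ev_t\ge cG(t)$ for all $t\ge2$, and $\mathrm{Miss}_T\to1$. Some single model has $v_t\le CG(t)$ for all $t\ge 2$.*

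### 2.2 Greedy models

Define the *regret* $\Delta_t\ge0$ as the amount by which $\mathbf Ev_t$ would fall if the filters at depth $t$ were replaced by the best admissible ones, with the shallower filters held fixed. This is the avoidable error at depth $t$, in units of $\sigma^2$.

Call a model *greedy* if, for some $K$, it has $\sum_{t\le T}\Delta_t\le KT$ for all $T$. This is a generous definition. If H-DAgger-MC is run with squared loss and a no-regret learner, and its filters converge, then the limit has $\Delta_t=0$ at every trained depth.

A greedy model is allowed to use large filters, but it cannot use them often.

**Lemma 5.** *Every unrolled model satisfies $\sum_{t=2}^T\mathbf E\|k_t\|^2\le 6T+6\sum_{t\le T}\Delta_t$.*

Lemmas 3 and 5, with the inequality $h\le1+h^2$, give the following.

**Theorem 6.** *Let $d\le2$. Every greedy model has $\frac1T\sum_{t\le T}\mathbf Ev_t\ge c_KG(T)$ and $\mathrm{Miss}_T\to1$.*

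So greedy training gains at most a constant factor from unrolling. The failure is not caused by training on one loss and testing on another. With one action the error is Gaussian, and the filter that minimizes squared error also minimizes the probability of a miss.

### 2.3 Arbitrary unrolled models

A large filter amplifies the noise sampled just before it, since $v_t\ge\|k_t\|^2$ for $t\ge2$. Balancing this cost against Lemma 2 bounds every model in the class.

**Lemma 7.** *Let $d\le2$ and $T\ge2$. For any sequence of filters of radius $r$ with sum one,*
$$\max_{t\le T}v_t\ge c\,G(T)^{8/(8+d)},\qquad \frac1T\sum_{t\le T}v_t\ge c\,G(T)^{6/(6+d)} .$$
*If $d=1$ then also $v_T\ge c\log T$. For any unrolled model, the same bounds hold with $\mathbf Ev_t$ in place of $v_t$.*

## 3 Erring on purpose

This section attains the bounds of Lemma 7. Let $D$ be the filter that returns half the difference between a pixel and the average of the $2d$ pixels that lie $m$ steps away along the axes. It vanishes on environment states, so it detects only hallucinations. Its Fourier transform is
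$$x(\theta)=\frac1d\sum_{i=1}^d\sin^2(m\theta_i/2)\in[0,1].$$

Any *schedule* of rates $\eta_1,\eta_2,\dots$ defines admissible filters
$$k_t^a=g^a*(\delta-D)*(\delta-\eta_tD).$$
The factor $\delta-D$ is an ordinary repair. The last factor is a second repair, which overshoots badly when $\eta_t$ is large.

The transform of $g^a$ has modulus at most one. Hence, for every action sequence,
$$v_t\le\int S_t(x(\theta)),\qquad S_t(x)=\sum_{u=1}^t(1-x)^{2(t-u)}P_{u,t}(x)^2,\qquad P_{u,t}(x)=\prod_{u<i\le t}(1-\eta_ix), \tag{2}$$
where $\int$ denotes the average over $\theta\in[-\pi,\pi]^d$. For any finite word of rates, we call $\prod(1-\eta x)$ its *polynomial*.

For $n$ a power of two and $\beta\in(0,1]$, define words called *blocks* by
$$B(1,\beta)=(1/\beta),\qquad B(2n,\beta)=B(n,\alpha)\,B(n,1-\alpha),$$
where $\alpha\in(0,\frac12]$ solves $4\alpha(1-\alpha)=\beta$. This is the recursion behind the Lebedev–Finogenov order. A *sweep* runs blocks from coarse to fine: $W_0$ is empty and $W_{j+1}=B(2^j,1)\,W_j$. Thus $W_j$ has length $2^j-1$ and ends with every smaller sweep. For example,
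$$W_3\approx(6.83,\ 1.17,\ 6.83,\ 1.17,\ 2,\ 2,\ 1).$$

**Lemma 8.** *Let $x\in[0,1]$. The polynomial of any suffix of $W_j$ has modulus at most $1$, and that of any prefix has modulus at most $\max(1,4^jx)$. For $j\ge1$, the polynomial $F_j$ of $W_j$ satisfies*
$$0\le F_j(x)\le\frac1{1+4^{j-1}x}.$$

The first two claims are pointwise counterparts of the prefix and suffix bounds of Lebedev and Finogenov. The third says that a sweep of length about $L$ does the work of about $L^2$ ordinary repairs.

### 3.1 Optimal error rates

A sweep also amplifies the noise sampled while it runs. The ordinary repair in each step keeps the total cost of this to $O(L^4)$, the order of the cost of the largest step alone.

**Lemma 9.** *Let $L=2^j\ge2$ and use the schedule $W_jW_j\cdots$. For all $x\in(0,1]$,*
$$S_t(x)\le\min\Big(t,\ L+\frac4{Lx}\Big)+R_t(x),$$
*where $R_t\ge0$ and the sum of $R_t(x)$ over the depths of any one sweep is at most $4L^4$.*

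Choosing $L$ to balance the two terms matches Lemma 7.

**Theorem 10.** *For each horizon $T\ge2$ and each criterion, the best attainable value has the following order.*

| Criterion | Single, $d=1$ | Unrolled, $d=1$ | Single, $d=2$ | Unrolled, $d=2$ |
|---|---|---|---|---|
| Worst depth, $\max_{t\le T}\mathbf Ev_t$ | $T^{1/2}$ | $T^{4/9}$ | $\log T$ | $(\log T)^{4/5}$ |
| Mean, $\frac1T\sum_{t\le T}\mathbf Ev_t$ | $T^{1/2}$ | $T^{3/7}$ | $\log T$ | $(\log T)^{3/4}$ |
| Last depth, $\mathbf Ev_T$ | $T^{1/2}$ | $\log T$ | $\log T$ | $1$ |

Unrolling therefore improves accuracy by an unbounded factor, although the environment and the policy are the same at every depth. By Theorem 6, greedy training forfeits this improvement in both the mean and the worst-depth error.

Because Lemma 9 holds pointwise in $x$, it also applies away from lattices. Let $D$ be any symmetric matrix with eigenvalues in $(0,1]$, and let $\Gamma$ be the mean of their reciprocals. Ordinary repair has steady-state variance $\Theta(\Gamma)$ per coordinate under unit noise. Sweeps with $L\asymp\Gamma^{1/4}$ have long-run mean variance $O(L^3+\Gamma/L)=O(\Gamma^{3/4})$. For noisy consensus on a ring of $N$ nodes, this lowers the mean squared deviation from the network average from order $N$ to $O(N^{3/4})$.

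### 3.2 Self-correction at every horizon

In two dimensions, Theorem 10 says that a model can have bounded error at any chosen depth, but not at all depths. It can, however, have bounded error at *nearly* all depths. Algorithm 1 alternates long quiet phases with short bursts. During a burst the model gives up accuracy in order to erase the long-wave error that has built up. Larger bursts occur more rarely.

> **Algorithm 1: Burst schedule**
>
> **Require:** $L=2^j\ge2$.
> 1. Let $J=L^5$.
> 2. Let $Q$ be the shortest repetition of $W_j$ of length at least $4^J$.
> 3. For $i=1,2,\dots$:
>    - Use the rates $Q$. ▷ *Quiet phase*
>    - Use the rates $W_{J+\nu(i)}$, where $3^{\nu(i)}$ is the largest power of $3$ dividing $i$. ▷ *Burst*

**Theorem 11.** *There is a constant $\sigma_0>0$ such that the following hold for $0<\sigma\le\sigma_0$.*

1. *If $d=1$, every unrolled model has $\mathrm{Miss}_T\to1$.*
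2. *If $d=2$, every single model and every greedy model has $\mathrm{Miss}_T\to1$. However, Algorithm 1 with $L\asymp\sigma^{-2/9}$ has*
$$\sup_T\mathrm{Miss}_T\le\exp(-c\,\sigma^{-10/9}).$$
*Every unrolled model has $\liminf_T\mathrm{Miss}_T\ge\exp(-C\sigma^{-10/9})$.*
3. *If $d\ge3$, some single model has $\sup_T\mathrm{Miss}_T\le\exp(-c\,\sigma^{-2})$. Every unrolled model has $\mathrm{Miss}_T\ge\exp(-C\sigma^{-2})$.*

On a two-dimensional screen, then, a model that keeps a positive fraction of its pixels right must have unbounded average regret. Driving the regret to zero, as H-DAgger-MC does, rules this out. There is no conflict with the guarantee of Talvitie (2017). That guarantee compares each sub-model with the best one for the inputs it actually receives, and here greed has spoiled those inputs.

The gap carries over to values. In the setting of Proposition 1, summation by parts shows that Algorithm 1 has
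$$(1-\gamma)\,\epsilon_{val}\le qM\exp(-c\,\sigma^{-10/9})$$
for every $T$ and $\gamma$. In the equality case of that proposition, with $T=\infty$, every single or greedy model has $(1-\gamma)\epsilon_{val}\to M$ as $\gamma\to1$, the largest error possible.

## 4 Illustration with an unrestricted learner

One might suspect that greedy training fails only because it is confined to admissible linear filters. To test this, consider the simplest environment. There is one action, which does nothing, and the screen has a constant brightness $s\sim N(0,1)$.

Let the model compute each pixel by applying *any* measurable function $\phi_t$ to its radius-$r$ neighborhood, with $r\ge2$, and then adding the noise $\sigma\xi_t$. At each depth in turn, choose $\phi_t$ to minimize squared hallucinated error exactly. For reference, a model that ignores its input can achieve error $1+\sigma^2$.

**Theorem 12.** *Let $d\le2$ and $\sigma\le1$. There is an integer $n_0$, at most $C\sigma^{-4}$ if $d=1$ and at most $\exp(C\sigma^{-2})$ if $d=2$, such that for all $j\ge1$ this model's squared error at every depth $t>jn_0$ is at least*
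$$1+\sigma^2-2^{-2^{j-1}}.$$

After a few multiples of $n_0$ steps the model has essentially forgotten the state. Its class nevertheless contains the scheduled models of Theorem 10. For small $\sigma$, these keep the squared error below $0.01$ at *every* depth up to $c\,\sigma^{-9/2}$ when $d=1$, and up to $\exp(c\,\sigma^{-5/2})$ when $d=2$. Both horizons are far beyond $n_0$.

## 5 Conclusions and future work

For local linear models with sampling noise, unrolling does more than stabilize training. It allows a model to schedule large errors that pay off later. We have determined the value of such errors up to constant factors under three squared-error criteria, and up to a constant in the exponent for the miss rate. In two dimensions they decide whether lasting self-correction is possible at all, and depth-by-depth training does not find them.

The results have limits. They are asymptotic, and for small $\sigma$ the two-dimensional separation appears only in very long rollouts. The screen is infinite, although (1) is unchanged up to depth $T$ on a tiled torus of side greater than $2rT$. The lower bounds for single and arbitrary unrolled models concern linear rules with shared weights and no hidden channels. Some such restriction is needed, since a single nonlinear rule can protect a discrete state in two dimensions (Toom 1980).

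The schedules here were also designed by hand. It remains open whether an efficient learner can find them. By Theorem 6, it would have to accept large regret at some depths.

## Appendix: Proofs

A *window* of length $n$ ending at $t$ is the set of depths $\{t-n+1,\dots,t\}$, where $1\le n<t$. It corresponds to the term $u=t-n$ of (1) and never contains depth $1$. We write $h_t=\|k_t\|$.

### Proof of Lemma 2

Since $\Lambda\ge1$, we may assume that $\|k_1*\cdots*k_n\|\le1$. Let $f_i(\theta)=\sum_yk_i(y)\cos(y\cdot\theta)$ be the real part of the transform of $k_i$, and let $p=\prod_if_i$. By Parseval's identity,
$$\int p^2\le\|k_1*\cdots*k_n\|^2\le1 .$$
It suffices to show that $|p|\ge\frac12$ on a ball of radius $c\Lambda^{-1/2}$ about the origin.

Fix a unit vector $\omega\in\mathbb R^d$, and regard $p$ and the $f_i$ as even entire functions of $\zeta\in\mathbb C$ through $\theta=\zeta\omega$. The frequencies of $p$ lie in $\{-rn,\dots,rn\}^d$, so by Cauchy–Schwarz its coefficients have $\ell^1$ norm at most $(2rn+1)^{d/2}$. Therefore
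$$\log^+|p(\zeta)|\le\tfrac d2\log(2rn+1)+r\sqrt d\,n|\zeta| . \tag{3}$$
Each $k_i$ has sum one, so there is $A=A(d,r)\ge1$ with
$$|f_i(\zeta)-1|\le Ah_i|\zeta|^2\qquad(|\zeta|\le1). \tag{4}$$

Call $i$ *small* if $h_i\le H$ and *large* otherwise. Put $\rho=(2AH)^{-1/2}$. By (4), no small factor vanishes on $|\zeta|\le\rho$. Hence
$$U=\sum_{\text{small}}\log|f_i|$$
is harmonic and even on that disc, with $U(0)=0$.

Let $\langle\cdot\rangle$ denote the average over the circle $|\zeta|=\rho$. For a large factor, Jensen's formula gives $\langle\log|f_i|\rangle\ge0$, so
$$\langle\log^-|f_i|\rangle\le\langle\log^+|f_i|\rangle\le Ah_i\rho^2 .$$
We also have $\langle U\rangle=0$ and $U^+\le\log^+|p|+\sum_{\text{large}}\log^-|f_i|$. Using (3) and $\rho^{-2}=2AH$,
$$\langle|U|\rangle=2\langle U^+\rangle\le C\Big(\log(2n)+n\rho+\rho^2\sum_{\text{large}}h_i\Big)\le C\rho^2\Lambda .$$

The Fourier coefficients of $U$ on the circle are bounded by $\langle|U|\rangle$, and those of orders $0$ and $\pm1$ vanish. For $|\zeta|\le\rho/2$ it follows that
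$$|U(\zeta)|\le2\sum_{l\ge2}(|\zeta|/\rho)^l\,\langle|U|\rangle\le C\Lambda|\zeta|^2 .$$

Now take $|\zeta|\le c\Lambda^{-1/2}$ with $c$ small. Then $|\zeta|\le\rho/2$, because $\Lambda\ge H\log2$. Applying (4) to the large factors gives
$$|p(\zeta)|\ge e^{-C\Lambda|\zeta|^2}\Big(1-A|\zeta|^2\sum_{\text{large}}h_i\Big)\ge\tfrac12 .$$
The constants do not depend on $\omega$, so this holds on the whole ball. ∎

### Proof of Lemma 3

Use Lemma 2 with $H=1$. A window of length $n$ then has $\Lambda\le2n+\sum h_i$, where the sum is over the window.

For $n\le T/2$, at least $T/2$ windows of length $n$ end by depth $T$, and each depth lies in at most $n$ of them. The average of $\Lambda$ over these windows and over the actions is therefore at most $(2+2K)n$. By convexity of $\Lambda^{-d/2}$,
$$\frac1T\sum_{t\le T}\mathbf Ev_t\ge\frac c2\sum_{n\le T/2}\big((2+2K)n\big)^{-d/2}\ge c_KG(T).$$

For the second claim, fix $\lambda>0$ and an action sequence. Call $t$ *loud* if the average of $h_i$ over some window ending at $t$ exceeds $\lambda$. Take the largest loud $t\le T$, remove such a window, and repeat on the earlier depths. The removed windows are disjoint and cover all loud depths up to $T$. Hence there are at most $\lambda^{-1}\sum_{t=2}^Th_t$ such depths, and their expected fraction is at most $K/\lambda$.

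At any other depth,
$$v_t\ge c\,(2+\lambda)^{-d/2}\sum_{n<t}n^{-d/2},$$
which tends to infinity with $t$. So $\liminf_T\mathrm{Miss}_T\ge1-K/\lambda$. Let $\lambda\to\infty$. ∎

### Proof of Proposition 4

For any unrolled model, let $\bar k_t$ be the average of $k_t^a$ over actions. The actions are independent, so Jensen's inequality gives
$$\mathbf E\|k_{u+1}*\cdots*k_t\|^2\ge\|\bar k_{u+1}*\cdots*\bar k_t\|^2. \tag{5}$$

For a single model, let $\mu$ be the maximum modulus of the transform of $\bar k$. If $\mu\le2$ then $\|\bar k\|\le2$, and Lemma 2 with $H=2$ gives $\|\bar k^{*n}\|^2\ge cn^{-d/2}$. If $\mu>2$ then Cauchy–Schwarz gives $\|\bar k^{*n}\|^2\ge4^n/(2rn+1)^d\ge c$. Summing over $n$ proves the lower bound. The claim about misses is Lemma 3 with $K=\max_a\|k^a\|$.

For the upper bound, note that the set $\{\theta:x(\theta)\le y\}$ has measure at most $Cy^{d/2}$. So for $d\le2$, $L\ge1$, and $T\ge2$,
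$$\int\min\Big(T,\frac4{Lx}\Big)\le1+C\int_1^T(Ly)^{-d/2}\,dy\le1+CL^{-d/2}G(T). \tag{6}$$
The schedule $\eta_t\equiv0$ is a single model with $S_t(x)\le\min(t,1/x)$. Apply (2) and (6) with $L=1$. ∎

### Proof of Lemma 5

Fix $t\ge2$. Let $e_t=z_t-s_t$, and define a Euclidean norm on filters by
$$\|k\|_t^2=\sigma^{-2}\,\mathbf E\big[(k*e_t)(0)^2\big].$$
This norm has three properties.

- We have $\|k\|_t\ge\|k\|$, because $e_t$ contains the independent summand $\sigma\xi_{t-1}$.
- We have $\|g^a\|_t^2\le\mathbf Ev_{t-1}$, because $g^a$ is a probability vector.
- We have $\mathbf Ev_t=1+\mathbf E_a\|k_t^a\|_t^2$, because $a_t$ is independent of $e_t$.

The admissible filters for $a$ form an affine space containing $g^a$. Let $k_*^a$ be its element of least $\|\cdot\|_t$ norm. Every admissible $k$ then satisfies $\|k\|_t^2=\|k_*^a\|_t^2+\|k-k_*^a\|_t^2$. Applying this to $k_t^a$ and to $g^a$ gives
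$$\mathbf E_a\|k_t^a-k_*^a\|_t^2=\Delta_t,\qquad \mathbf E_a\|g^a-k_*^a\|_t^2\le\mathbf Ev_{t-1}-(\mathbf Ev_t-1-\Delta_t).$$
Write $k_t^a=g^a+(k_*^a-g^a)+(k_t^a-k_*^a)$ and use $\|g^a\|\le1$. This yields
$$\mathbf E\|k_t\|^2\le3\big(2+2\Delta_t+\mathbf Ev_{t-1}-\mathbf Ev_t\big).$$
Sum over $t$ and use $\mathbf Ev_T\ge1=v_1$. ∎

### Proof of Lemma 7

Since $v_t\ge1$, we may assume that $T$ is large. Note that if $n\ge H$ then $H\log(2n)\le2H\sqrt n\le2n\sqrt H$.

*Worst depth.* Let $V=\max_{t\le T}v_t$. We may assume that $V\le T$. Put $H=\sqrt V$, so that $h_t\le H$ for $2\le t\le T$. A window of length $n\ge H$ ending at $T$ has $\Lambda\le3nV^{1/4}$. Hence
$$V\ge v_T\ge cV^{-d/8}\sum_{\sqrt T\le n<T}n^{-d/2}\ge cV^{-d/8}G(T),$$
which rearranges to the claim.

*Mean.* Let $V=\frac1T\sum_{t\le T}v_t$. Again we may assume that $V\le T$. Put $H=V^{2/3}$. Since $\sum_{t=2}^Th_t^2\le TV$, those $h_t$ that exceed $H$ sum to at most $TV/H=TV^{1/3}$. For $H\le n\le T/2$, the average of $\Lambda$ over the windows of length $n$ is therefore at most $5nV^{1/3}$. By convexity, as in Lemma 3,
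$$V\ge cV^{-d/6}\sum_{T^{2/3}\le n\le T/2}n^{-d/2}\ge cV^{-d/6}G(T).$$

*Last depth.* When $d=1$, a convolution of $n$ filters has sum one and at most $2rn+1$ nonzero entries. Its squared norm is at least $1/(2rn+1)$. Sum over $n<T$.

The bounds for $\mathbf Ev_t$ follow by applying these three results to $\bar k_t$ and using (5). ∎

### Proof of Lemma 8

Let $X_1=x$ and $X_{2n}=4X_n(1-X_n)$, so that $X_n\in[0,1]$. We prove three facts about $B(n,\beta)$ by induction on $n$.

- (a) Its polynomial is $1-X_n/\beta$.
- (b) The polynomial of each proper suffix has modulus at most $1$.
- (c) The polynomial of each prefix has modulus at most $\max(1,n^2x/\beta)$.

All three are immediate for $n=1$. Consider $B(2n,\beta)=B(n,\alpha)B(n,1-\alpha)$. Fact (a) follows from
$$\Big(1-\frac{X_n}\alpha\Big)\Big(1-\frac{X_n}{1-\alpha}\Big)=1-\frac{X_n(1-X_n)}{\alpha(1-\alpha)}=1-\frac{X_{2n}}\beta .$$

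For (b), a proper suffix is either a proper suffix of the second half, or a proper suffix of the first half followed by the whole second half. The second half has $|1-X_n/(1-\alpha)|\le1$, because $1-\alpha\ge\frac12$.

For (c), put $y=n^2x$. The required bound is $\max\big(1,y/(\alpha(1-\alpha))\big)$. Prefixes of the first half, including the whole of it, are bounded by $\max(1,y/\alpha)$. A longer prefix is bounded by
$$|1-X_n/\alpha|\cdot\max\big(1,y/(1-\alpha)\big).$$
If $y\le1-\alpha$, the second factor is $1$ and the first is at most $\max(1,y/\alpha)$. Otherwise use $|1-X_n/\alpha|\le(1-\alpha)/\alpha$, which bounds the product by $y/\alpha$.

The complete blocks of a sweep have $\beta=1$, so their polynomials lie in $[0,1]$. The prefix and suffix claims for $W_j$ now follow from (b) and (c).

Finally, $F_j=\prod_{i<j}(1-X_{2^i})$ is nonincreasing in $j$, and $X_{2^j}=4^jxF_j$. Thus
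$$F_j\le1-X_{2^{j-1}}=1-4^{j-1}xF_{j-1}\le1-4^{j-1}xF_j ,$$
which rearranges to the last claim. ∎

### Proof of Lemma 9

For a word $w$, let $\mathcal E(w)=\sum_{t\le|w|}S_t(x)$ under the schedule $w$. Suppose that the proper suffixes of $w$ have polynomials bounded by $1$, and that the prefixes of $w'$ have polynomials bounded by $\max(1,Kx)$. Then
$$\mathcal E(ww')\le\mathcal E(w)+\mathcal E(w')+|w||w'|+K^2. \tag{7}$$
Indeed, a term of (2) with $u=|w|-i$ in $w$ and $t=|w|+l$ in $w'$ is at most $1+K^2x^2(1-x)^{2i+2l}$, and $\sum_{i\ge0}(1-x)^{2i}\le1/x$.

We claim that $\mathcal E(B(n,\beta))\le n^4$. This holds for $n=1$. For the inductive step, facts (b) and (c) allow (7) with $K=2n^2$, giving $2n^4+n^2+4n^4\le(2n)^4$. Similarly $\mathcal E(W_j)\le16^j$, since (7) with $K=4^j$ gives $\mathcal E(W_{j+1})\le3\cdot16^j+4^j$. So the terms of (2) with $u$ and $t$ in the same sweep total at most $L^4$ per sweep.

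It remains to bound the older terms. Let $t_0$ be the last depth of the previous sweep, and let $\Sigma=S_{t_0}(x)$, with $\Sigma=0$ if there is no previous sweep. The suffix bound gives $\Sigma\le t_0$. It also shows that each sweep contributes at most $\min(L,1/x)$ at its own end. Each later sweep multiplies that contribution by at most $F_j^2$. By Lemma 8,
$$\Sigma\le\frac{\min(L,1/x)}{1-F_j}\le\min\Big(L,\frac1x\Big)\Big(1+\frac4{L^2x}\Big)\le\min\Big(L+\frac4{Lx},\ \frac3x\Big).$$
At depth $t_0+l$ in the current sweep, the older terms contribute at most
$$\Sigma\,(1-x)^{2l}(1+L^4x^2)\le\Sigma+3L^4x(1-x)^{2l}.$$
The last summand totals at most $3L^4$ over $l$. Let $R_t$ be this summand plus the terms from the current sweep. ∎

### Proof of Theorem 10

Proposition 4 gives the entries for single models. Lemma 7 and $v_T\ge1$ give the lower bounds for unrolled models.

For the upper bounds, let $2\le L=2^j\le T$ and repeat $W_j$. The first $T$ depths meet at most $3T/L$ sweeps. By (2), (6), and Lemma 9,
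$$\max_{t\le T}v_t\le C\big(L^4+L^{-d/2}G(T)\big),\qquad \frac1T\sum_{t\le T}v_t\le C\big(L^3+L^{-d/2}G(T)\big). \tag{8}$$
Take $L\asymp G(T)^{2/(8+d)}$ for the worst depth and $L\asymp G(T)^{2/(6+d)}$ for the mean.

For the last depth, Lemma 8 shows that $F_j^2>y$ forces $x<4^{1-j}y^{-1/2}$. Hence, for $d\le2$,
$$\int F_j^2\le C\,2^{-dj}\int_0^1y^{-d/4}\,dy\le C\,2^{-dj}. \tag{9}$$
Use the last $T$ rates of a sufficiently long sweep. If $2^j-1\le T-u<2^{j+1}-1$, the rates after depth $u$ consist of a suffix of $B(2^j,1)$ followed by $W_j$. Thus $|P_{u,T}|\le F_j$. There are at most $2^j$ such $u$, so
$$v_T\le C\sum_{0\le j\le\log_2T}2^{j}\,2^{-dj}.$$
This is $O(\log T)$ for $d=1$ and $O(1)$ for $d=2$. ∎

### Proof of Theorem 11

*Parts 1 and 3.* If $d=1$, Lemma 7 gives $v_t\ge c\log t$ for every action sequence, so $\mathrm{miss}_t\to1$. If $d\ge3$, the single model $\eta_t\equiv0$ has $v_t\le\int1/x<\infty$, while every model has $v_t\ge1$. Gaussian tail bounds give both claims of Part 3.

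*Part 2, lower bounds.* Single and greedy models are covered by Proposition 4 and Theorem 6. For an arbitrary model, fix the actions and let $T_0=\lceil\exp(C\sigma^{-10/9})\rceil$ with $C$ large.

Discarding old terms of (1) only lowers $v_t$, so Lemma 7 applies to any $T_0$ consecutive depths. One of them therefore has
$$v_t\ge c(\log T_0)^{4/5}\ge\sigma^{-8/9}.$$
At that depth the pixel error has variance at least $\sigma^{10/9}$, so a miss has probability at least $\exp(-C\sigma^{-10/9})$. Divide by $T_0$ and average over the actions.

*Part 2, upper bound.* We bound the fraction of depths that lie in bursts, and then the error at all other depths.

We have $4^J\le|Q|\le2\cdot4^J$. The first $i$ bursts have total length at most
$$\sum_{b\ge0}\frac i{3^b}\,2^{J+b}=3i\,2^J. \tag{10}$$
If the first $T$ depths meet $i$ bursts, then $T\ge i4^J$. So for every $T$, the fraction of depths in bursts is at most $3\cdot2^{-J}$.

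Let $t_0$ be the last depth of burst $i$. For $l\ge1$, let $n_l$ be the number of $u\le t_0$ for which the interval $(u,t_0]$ contains no complete copy of $W_l$ at the end of a burst. Burst $i$ ends with $W_l$ for each $l\le J$, so $n_l\le2^l$ for these $l$.

For $l=J+b$, let $i'$ be the largest multiple of $3^b$ with $0\le i'\le i$. If $i'>0$, burst $i'$ ends with $W_l$. After that burst, or after the start if $i'=0$, there are $i-i'<3^b$ quiet phases and bursts up to $t_0$. These bursts have the same lengths as the first $i-i'$ bursts. By (10),
$$n_{J+b}\le2^{J+b}+3^b\big(|Q|+3\cdot2^J\big)\le6\cdot3^b4^J .$$

The rates in $(u,t_0]$ consist of a suffix of a block followed by complete blocks, all with polynomials bounded by $1$. If they include a copy of $W_l$ at the end of a burst, then $|P_{u,t_0}|\le F_l$. Group the $u$ by the largest such $l$, using $l=0$ and $F_0=1$ if there is none. By (9),
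$$\int S_{t_0}\le\sum_{l\ge0}n_{l+1}\int F_l^2\le C\sum_{l<J}2^{-l}+C\sum_{b\ge0}(3/4)^b\le C .$$

Now let $t$ lie in a quiet phase. Every prefix of $Q$ has polynomial bounded by $L^2$, so the terms from before the phase, if any, contribute at most $CL^4$ to $v_t$. By (8), the terms from within the phase contribute at most $C(L^4+L^{-1}\log|Q|)$. This is at most $CL^4$, because $J=L^5$.

Thus $v_t\le CL^4$ at every quiet depth, for every action sequence. Counting every burst depth as a miss, we obtain for all $T$
$$\mathrm{Miss}_T\le3\cdot2^{-L^5}+2\exp\big(-c\,\sigma^{-2}L^{-4}\big).$$
Choose $L\asymp\sigma^{-2/9}$, which makes both exponents of order $\sigma^{-10/9}$. ∎

### Proof of Theorem 12

The minimizer at each depth is the conditional mean of $s$ given the neighborhood. We first show by induction that its prediction at pixel $y$ is
$$\frac{s+\varepsilon_t(y)}{1+\tau_t},$$
where $\varepsilon_t$ is a stationary centered Gaussian field of variance $\tau_t$, independent of $s$. For $t=1$ this holds with $\varepsilon_1=0$.

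Given the claim for $t-1$, we have $(1+\tau_{t-1})z_t=s+\varepsilon'$, where
$$\varepsilon'=\varepsilon_{t-1}+\sigma(1+\tau_{t-1})\xi_{t-1}.$$
Let $Y$ be the vector of values of $s+\varepsilon'$ on a neighborhood, and let $\Sigma$ be the covariance of $\varepsilon'$ there, which is positive definite. The conditional mean of $s$ is
$$\frac{\mathbf 1^\top\Sigma^{-1}Y}{1+\mathbf 1^\top\Sigma^{-1}\mathbf 1}.$$
This has the claimed form with $\tau_t=1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$ and $\varepsilon_t=k_t*\varepsilon'$. Here $k_t$ is the radius-$r$ filter with sum one that minimizes the variance of $k_t*\varepsilon'$.

The squared error at depth $t$ is therefore $1+\sigma^2-1/(1+\tau_t)$. Expanding the recursion for $\varepsilon_t$ gives
$$\tau_t=\sigma^2\sum_{u=1}^{t-1}(1+\tau_u)^2\,\|k_{u+1}*\cdots*k_t\|^2. \tag{11}$$

Next we bound the filters. Comparing the minimizer $k_t$ with $\delta$ by orthogonality, as in Lemma 5, gives
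$$\tau_t-\tau_{t-1}\le\sigma^2(1+\tau_{t-1})^2\big(1-\|\delta-k_t\|^2\big).$$
The function $\psi(\tau)=\tau/(1+\tau)$ is concave with derivative $(1+\tau)^{-2}$, so
$$\psi(\tau_t)-\psi(\tau_{t-1})\le\sigma^2\big(1-\|\delta-k_t\|^2\big).$$
Since $0\le\psi\le1$, every window of length $n$ has $\sum\|\delta-k_i\|^2\le n+\sigma^{-2}$. Also $h_i\le2+\|\delta-k_i\|^2$. By Lemma 2 with $H=1$, the convolution over the window has squared norm at least $c(n+\sigma^{-2})^{-d/2}$.

Let $n_0$ be the least integer with
$$c\,\sigma^2\sum_{n\le n_0}(n+\sigma^{-2})^{-d/2}\ge1 .$$
It has the size stated in the theorem. For $t>n_0$, (11) gives
$$\tau_t\ge\min_{t-n_0\le u<t}(1+\tau_u)^2 .$$
By induction on $j\ge1$, we have $1+\tau_t\ge2^{2^{j-1}}$ whenever $t>jn_0$. Substituting into the formula for the squared error completes the proof. ∎
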